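# The minimal size of a reduced basis for parameterised Karhunen–Loève expansions on convex polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced basis sampler for Gaussian random fields with hyperparameters needs one space that approximates the span of the $N$ leading Karhunen–Loève eigenfunctions for all parameter values. We study how small this space can be. We consider convex polytopes in $\mathbb R^d$ and smooth compact families of isotropic covariances with strictly decreasing spectral density. The accuracy is fixed, and $N\to\infty$ with correlation lengths proportional to $N^{-1/d}$.

For every nontrivial box of Matérn parameters and every sufficiently small tolerance, the minimal dimension exceeds $N$ by a term of exact order $N^{1-1/d}\log N$. Under an explicit condition on the phases with which eigenfunctions reflect at the boundary, we compute the constant of this term. It is attained by the proper orthogonal decomposition of two snapshots, enlarged by a lower-order number of vectors. The condition holds for the exponential covariance in dimensions $d\le3$ when at least 30% of the variance is retained. Without the condition, Slepian functions give an upper bound whose constant does not depend on the family. We show that this universal constant cannot be lowered.

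## 1. Introduction

Hierarchical models in uncertainty quantification treat the correlation length and the smoothness of a Gaussian random field as unknown. If the field is sampled by a truncated Karhunen–Loève (KL) expansion, each new value of these hyperparameters leads to a new dense eigenproblem.

There are several ways to avoid this cost. Sraj et al. [15] transform to a reference basis and use a polynomial chaos surrogate. Kressner et al. [9] construct a certified parameter-dependent cross approximation. Latz, Eisenberger and Ullmann [12] solve all eigenproblems in one reduced space, obtained by a proper orthogonal decomposition (POD) of snapshots; see [7] for elliptic eigenproblems.

The online cost in [12] is quadratic in the dimension $N_{\rm RB}$ of the reduced space. The authors note that $N_{\rm RB}\ge N$ is necessary for $N$ KL terms. They use $N_{\rm RB}=191$ for $N=100$ on the unit square, and leave the error analysis open.

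We ask how close $N_{\rm RB}$ can be to $N$ for any construction. This is a question about Kolmogorov widths, which serve as a benchmark for reduced eigenproblems in [16]. Width estimates based on holomorphy [2] need a spectral gap to apply to eigenspaces, and the gaps close as $N$ grows. The following special case of our results shows what happens instead.

**Example 1.1.** Consider the covariance $\exp(-|x-x'|/\ell)$ on $(0,1)$, where $\pi N\ell\in[a,b]$ for fixed $0<a<b$. The smallest space that approximates all leading $N$-dimensional eigenspaces with fixed accuracy $\varepsilon<1/\sqrt2$ has dimension
$$
N+\Big(\frac2{\pi^2}\operatorname{arcosh}_+\frac{\sin(\arctan b-\arctan a)}{2\varepsilon\sqrt{1-\varepsilon^2}}+o(1)\Big)\log N .
$$
Here $\operatorname{arcosh}_+x=\operatorname{arcosh}\max\{x,1\}$.

In Theorem 4.2 we prove a lower bound of this kind on convex polytopes in every dimension, with $N^{1-1/d}\log N$ in place of $\log N$. Under a condition on the reflection phases we show that it is exact. We also prove an upper bound for all families in our class, and Corollary 4.3 shows that it is sharp for the class. Throughout, the accuracy is fixed and the correlation lengths are proportional to $N^{-1/d}$. In this scaling the truncation retains a fixed fraction of the variance.

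The proofs draw on several earlier ideas.

- Half-line eigenfunctions come from Wiener–Hopf factorisation [8]. The formula for their phase is the one found by Kwaśnicki [10] for subordinate Brownian motions.
- The $\operatorname{arcosh}$ law goes back to Widom's analysis of the truncated Hilbert matrix [17], which Fedele [3] extended to Hankel matrices with piecewise continuous symbols.
- Logarithmic laws for two spectral projections of Schrödinger operators are known from Anderson's orthogonality catastrophe [4, 5].
- The eigenvalue count for Slepian functions is due to Landau and Widom [11] and Sobolev [14]. We use it as a cited result.

Szegő-type expansions on polygons [13] concern traces of regular functions of a single operator. Here we need sharp spectral projections of a continuum of operators, with errors confined to one common small subspace. We are not aware of an earlier determination of the order of $N_{\rm RB}-N$.

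In §2 we fix the setting. In §3 we describe how the KL eigenspaces depend on the parameter. In §4 we derive the bounds and apply them to Matérn covariances. The longer auxiliary proofs are in Appendix A.

## 2. Mathematical framework

### 2.1. Parameterised covariance operators

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded open convex polytope with surface measure $|\partial D|$. For $d=1$ we have $|\partial D|=2$. Let $v_d$ be the volume of the unit ball, with $v_0=1$. Given $N$, define $k$, $L$ and $L_0$ by
$$
N=(2\pi)^{-d}v_d|D|k^d,\qquad L=k^{d-1}\log k,\qquad L_0=k^{d-1}\sqrt{\log k}. \tag{2.1}
$$
Thus $L\asymp N^{1-1/d}\log N$. We measure lengths in units of $1/k$, that is, we work on $D_k=kD$. We regard $L^2(D_k)$ as a subspace of $L^2(\mathbb R^d)$ and write $\operatorname{Op}(a)$ for the Fourier multiplier with symbol $a(\xi)$.

**Assumption 2.1.** The parameter set $R\subset\mathbb R^p$ is a compact box. The function $(\tau,x)\mapsto f_\tau(x)$ is smooth on $R\times[0,\infty)$, with $f_\tau>0$ and $f_\tau'<0$. For some $s_0>d/2$ and all $\alpha,j$,
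$$
|\partial_\tau^\alpha\partial_x^jf_\tau(x)|\le C_{\alpha j}(1+x)^{-s_0-j}.
$$
Neither $R$ nor $f$ depends on $N$.

This assumption is in force throughout. The covariance operators are
$$
\mathcal C_\tau=1_{D_k}K_\tau1_{D_k},\qquad K_\tau=\operatorname{Op}\big(f_\tau(|\xi|^2)\big).
$$
The convolution kernel $c_\tau$ of $K_\tau$ and its $\tau$-derivatives are continuous and decay faster than any power.

**Example 2.2.** Up to a scalar factor, the Matérn family is $f_\tau(x)=(\kappa^2+x)^{-\nu-d/2}$ with $\tau=(\nu,\kappa)\in(0,\infty)^2$. The correlation length on $D$ used in [12] is $\ell=\sqrt{2\nu}/(k\kappa)$. The standard deviation does not affect the eigenfunctions.

All limits refer to $N\to\infty$ unless stated otherwise. Constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are uniform in $\tau$. We write $n(\lambda,G)$ for the number of eigenvalues of $G$ larger than $\lambda$.

### 2.2. Reduced spaces

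Let $P_\tau$ be the orthogonal projection onto the span of $N$ leading real eigenfunctions of $\mathcal C_\tau$. Ties may be broken in any way.

**Definition 2.3.** A subspace $V\subset L^2(D_k)$ is *$\varepsilon$-accurate* if $\operatorname{dist}(u,V)\le\varepsilon\|u\|$ for all $\tau\in R$ and $u\in\operatorname{ran}P_\tau$. The least dimension of such a space is $N_{\rm RB}(\varepsilon)$.

By taking adjoints, $V$ is $\varepsilon$-accurate if and only if
$$
\langle w,P_\tau w\rangle\le\varepsilon^2\|w\|^2\qquad(w\perp V,\ \tau\in R). \tag{2.2}
$$
Hence the min–max principle gives
$$
N_{\rm RB}(\varepsilon)\ge n(\varepsilon^2,G)\quad\text{for every convex combination $G$ of the }P_\tau. \tag{2.3}
$$
We use complex scalars, but the spaces we construct have real bases.

**Remark 2.4.** Suppose that surrogates $\widetilde{\mathcal C}_\tau$ with range in $V$ satisfy $\|\widetilde{\mathcal C}_\tau-\mathcal C_\tau P_\tau\|\le\varepsilon\lambda_N(\tau)$, where $\lambda_N(\tau)$ is the last retained eigenvalue. Applying the difference to $\mathcal C_\tau^{-1}u$ shows that $V$ is $\varepsilon$-accurate. Our lower bounds therefore apply to all such surrogates.

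### 2.3. Reflection phases and Slepian functions

For $0<\mu\le1$ define the *reflection phase*
$$
\theta_\tau(\mu)=\frac\mu\pi\int_0^\infty\log\frac{(\zeta^2-\mu^2)f_\tau'(1)}{f_\tau(1+\zeta^2-\mu^2)-f_\tau(1)}\,\frac{d\zeta}{\zeta^2-\mu^2}. \tag{2.4}
$$
For $0<\varepsilon<1/\sqrt2$ and a continuous function $\Delta$ on $(0,1]$, put
$$
\gamma(\varepsilon,\Delta)=\frac{|\partial D|}{\pi^2(2\pi)^{d-1}}\int_{|\xi'|<1}\operatorname{arcosh}_+\frac{\big|\sin\Delta\big(\sqrt{1-|\xi'|^2}\big)\big|}{2\varepsilon\sqrt{1-\varepsilon^2}}\,d\xi'. \tag{2.5}
$$
Here $\xi'\in\mathbb R^{d-1}$; for $d=1$ the integral means evaluation at $\xi'=0$. The constant is continuous in $\varepsilon$. Its largest possible value is
$$
\gamma_*(\varepsilon)=\gamma(\varepsilon,\pi/2)=\frac{|\partial D|\,v_{d-1}}{2\pi^2(2\pi)^{d-1}}\log\frac{1-\varepsilon^2}{\varepsilon^2}.
$$

Let $\Pi=\operatorname{Op}(1_{|\xi|<1})$ and $B=1_{D_k}\Pi1_{D_k}$. The eigenfunctions of $B$ are the *Slepian functions* of $D_k$. By [11] for $d=1$ and [14, Theorem 2.4] for $d\ge2$, every polynomial $g$ with $g(0)=0$ satisfies
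$$
\operatorname{tr}g(B)=g(1)N+\frac{|\partial D|\,v_{d-1}}{2\pi^2(2\pi)^{d-1}}\,L\int_0^1\frac{g(t)-tg(1)}{t(1-t)}\,dt+o(L).
$$
So the eigenvalue counting measure of $B$, weighted by $t(1-t)/L$, converges weakly to a multiple of Lebesgue measure. We test it with the bounded function $(1_{t>\varepsilon^2}-t)/(t(1-t))$ and use $\operatorname{tr}B=N$. This gives
$$
n(\varepsilon^2,B)=N+(\gamma_*(\varepsilon)+o(1))L. \tag{2.6}
$$

## 3. Parameter dependence of the KL eigenspaces

### 3.1. Basic idea

Far from the boundary, $P_\tau$ acts like $\Pi$ for every $\tau$. Near a facet each incoming wave is accompanied by a reflected wave, whose phase depends on $\tau$. The reflected waves form a Hankel operator. The sharp truncation makes its kernel decay like the inverse distance from the facet, and this produces the logarithm.

An error estimate for each single $\tau$ would not suffice, because the exceptional directions could move with $\tau$. We therefore begin with a norm that controls all parameter values together.

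### 3.2. Errors that are uniform in the parameter

For a family $X=(X_\tau)_{\tau\in R}$ of operators, let
$$
\|X\|_R^2=\inf\{\operatorname{tr}T:\ X_\tau^*X_\tau\le T\text{ for all }\tau\in R\}.
$$
We call $X$ *negligible* if $\|X\|_R^2=o(L)$, and write $X\approx Y$ if $X-Y$ is negligible. The Hilbert–Schmidt norm satisfies $\|X_\tau\|_{\rm HS}\le\|X\|_R$, with equality for constant families.

**Lemma 3.1.**

(a) If $Y'$ does not depend on $\tau$, then $\|YXY'\|_R\le\sup_\tau\|Y_\tau\|\,\|X\|_R\,\|Y'\|$.

(b) The norm $\|\cdot\|_R$ satisfies the triangle inequality for sums and integrals.

(c) If $X_\tau$ is smooth in $\tau$, then $\|X\|_R\lesssim\max_{|\alpha|\le p}\sup_\tau\|\partial_\tau^\alpha X_\tau\|_{\rm HS}$.

**Proof.** Part (a) follows from the definition. For (b), let $X_\tau(u)^*X_\tau(u)\le T(u)$ and $\operatorname{tr}T(u)\le e(u)^2$ with $e>0$. By the Cauchy–Schwarz inequality, $T=\int e\,du\int T(u)/e(u)\,du$ is a valid choice for $\int X_\tau(u)\,du$. Its trace is at most $(\int e)^2$. For (c), apply the embedding $H^p(R)\subset C(R)$ to $\tau\mapsto X_\tau w$ and take
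$$
T=C\sum_{|\alpha|\le p}\int_R(\partial_\tau^\alpha X_\tau)^*\partial_\tau^\alpha X_\tau\,d\tau.\qquad\square
$$

### 3.3. Localisation to the facets

Let $t_j(x)$ be the signed distance to the hyperplane of the $j$-th facet of $D_k$, positive inside. Let $S_j$ be the reflection in this hyperplane and $Q_j=1_{\{t_j>0\}}$. On $D_k$ put
$$
\hat t_j=\min_{i\ne j}t_i,\qquad b_j=(2\hat t_j-t_j)_+,\qquad \beta_j=\frac{b_j}{\max\{\sqrt k,(\sum_ib_i^2)^{1/2}\}} .
$$
Set $\beta_j=0$ outside $D_k$, and let $\bar\beta_j=\beta_j+\beta_j\circ S_j$. Finally, let
$$
E_j=\{x\in D_k:\ \hat t_j\ge\max(2t_j,\sqrt k)\}.
$$

**Lemma 3.2.**

(a) We have $\sum_j\beta_j^2\le1$, with equality on $D_k$ outside a set of measure $O(k^{d-1})$. Moreover, $\|\nabla\bar\beta_j\|^2\lesssim k^{d-2}\log k$.

(b) On $E_j$ we have $\beta_i=\delta_{ij}$. The mirror images $S_jE_j$ are pairwise disjoint and lie outside $D_k$. Moreover,
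$$
\int_{D_k\setminus E_j}\frac{dx}{1+t_j}\lesssim k^{d-1},\qquad\sum_j\int_{E_j}\frac{dx}{1+t_j}=(|\partial D|+o(1))L.
$$

(c) Let $a$ and $a_\tau$ be smooth symbols with a fixed compact support, with $a_\tau$ also smooth in $\tau$. Then
$$
\|[\bar\beta_j,\operatorname{Op}(a)\Pi]\|_{\rm HS}^2\lesssim L_0,
$$
$$
\|\beta_j\operatorname{Op}(a_\tau)(1-Q_j)\|_R^2+\|(1-Q_j)\operatorname{Op}(a_\tau)\beta_j\|_R^2\lesssim k^{d-1}.
$$

**Proof.** See Appendix A.1. $\square$

### 3.4. The reflection model

For each facet we use coordinates $x=(x',t)$ with $t=t_j$, and dual coordinates $\xi=(\xi',\mu)$.

**Lemma 3.3.** For $|\xi|\le3$ there are real functions $\Theta_\tau(\xi)$ and $\rho_{\tau,\xi}(t)$ such that
$$
\Psi_{\tau,\xi}(x)=1_{t>0}\,e^{i\xi'\cdot x'}\big(\sin(\mu t+\Theta_\tau(\xi))+\rho_{\tau,\xi}(t)\big)
$$
satisfies $K_\tau\Psi_{\tau,\xi}=f_\tau(|\xi|^2)\Psi_{\tau,\xi}$ on $\{t>0\}$. We have $|\partial_\tau^\alpha\rho_{\tau,\xi}(t)|\le C_\alpha/(1+t)$. The phase $\Theta$ is smooth in $(\tau,\xi)$, radial in $\xi'$ and odd in $\mu$. It equals $\theta_\tau(\mu)$ when $|\xi|=1$ and $\mu>0$.

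**Proof.** See Appendix A.2. $\square$

Call $a\in C_c^\infty(\mathbb R^d)$ *admissible* if it is radial in $\xi'$ and $a(\xi',-\mu)=\overline{a(\xi',\mu)}$. Reading $a$ in the coordinates of the $j$-th facet, we define the self-adjoint operators
$$
\Gamma_j[a]=Q_jS_j\operatorname{Op}(a)\Pi Q_j,\qquad\Gamma[a]=\sum_j\beta_j\Gamma_j[a]\beta_j .
$$
Fix a radial $\chi\in C_c^\infty(\{|\xi|<3\})$ with $0\le\chi\le1$ and $\chi=1$ for $|\xi|\le2$. The reflection coefficient $z_\tau=-\chi e^{-2i\Theta_\tau}$ is admissible.

**Proposition 3.4.** We have $P_\tau\approx B+\Gamma[z_\tau]$.

**Proof.** See Appendix A.3. $\square$

The next two lemmas give the moments of $\Gamma[a]$ and a comparison principle.

**Lemma 3.5.** Let $a$ be admissible and independent of $\tau$. Then
$$
\Gamma_j[a]\beta_j\approx1_{E_j}\Gamma_j[a],\qquad\Gamma[a]\approx\sum_j1_{E_j}\Gamma_j[a]. \tag{3.1}
$$
For every integer $n\ge1$,
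$$
\frac{\|\Gamma[a]^n\|_{\rm HS}^2}{L}\to\frac{|\partial D|}{\pi(2\pi)^{d-1}}\int_{|\xi'|<1}\int_{\mathbb R}\bigg(\frac{|a(\xi',\sqrt{1-|\xi'|^2})|}{2\cosh\pi y}\bigg)^{2n}dy\,d\xi'. \tag{3.2}
$$

**Proof.** See Appendix A.4. $\square$

**Lemma 3.6.** Let $a_\tau$ be a smooth family of admissible symbols with a fixed compact support. Let $a^\circ$ be admissible, with $|a_\tau|\le|a^\circ|$ on the unit sphere for all $\tau$. For each $\eta>0$ there is $T\ge0$ with $\operatorname{tr}T=o(L)$ such that
$$
\|\Gamma[a_\tau]w\|\le\|\Gamma[a^\circ]w\|+\eta\|w\|+\|T^{1/2}w\|\qquad(\tau\in R,\ w\in L^2(D_k)).
$$

**Proof.** See Appendix A.5. $\square$

## 4. The minimal reduced basis

### 4.1. Lower and upper bounds

We first give a criterion under which the leading eigenfunctions of one operator serve the whole family.

**Lemma 4.1.** Let $G$ be a real compact operator on $L^2(D_k)$, independent of $\tau$, with $0\le G\le1$. Suppose that for each $\eta>0$ there is $T\ge0$ with $\operatorname{tr}T=o(L)$ and
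$$
\|(P_\tau-G)w\|\le\|(G-G^2)^{1/2}w\|+\eta\|w\|+\|T^{1/2}w\| \tag{4.1}
$$
for all $\tau$ and $w$. Let $0<\varepsilon_1<\varepsilon<1/\sqrt2$. Then the eigenfunctions of $G$ with eigenvalue above $\varepsilon_1^2$, together with $o(L)$ further real vectors, span an $\varepsilon$-accurate space.

**Proof.** Adding its complex conjugate to $T$, we may assume that $T$ is real. Put $A=\frac12-G$ and $Y_\tau=P_\tau-G$. Both $\|Y_\tau w\|$ and $\|(G-G^2)^{1/2}w\|$ are at most $\|w\|$. Hence $P_\tau^2=P_\tau$ and (4.1) give
$$
AY_\tau+Y_\tau A=Y_\tau^2-(G-G^2)\le3\eta+T/\eta .
$$
Let $E$ be the spectral projection of $G$ for $[0,\varepsilon_1^2]$. It commutes with $A$, and $A\ge c:=\frac12-\varepsilon^2>0$ on its range. Therefore
$$
EY_\tau E=\int_0^\infty e^{-uA}E(AY_\tau+Y_\tau A)Ee^{-uA}\,du\le\frac{3\eta}{2c}+T',
$$
where $T'=\eta^{-1}\int_0^\infty e^{-uA}ETEe^{-uA}\,du$. This operator is independent of $\tau$ and has trace $o(L)$.

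As further vectors, take the eigenvectors of $T'$ with eigenvalue above $\eta$. There are at most $\operatorname{tr}T'/\eta=o(L)$ of them. A unit vector $w$ orthogonal to the resulting space lies in $\operatorname{ran}E$ and satisfies
$$
\langle w,P_\tau w\rangle\le\varepsilon_1^2+\frac{3\eta}{2c}+\eta .
$$
For a sufficiently small fixed $\eta$ this gives (2.2). $\square$

We can now state and prove the main result.

**Theorem 4.2.** Let $D$ be a bounded convex polytope, let Assumption 2.1 hold, and fix $0<\varepsilon<1/\sqrt2$. Let $\tau_0,\tau_1\in R$ and $\Delta=\theta_{\tau_1}-\theta_{\tau_0}$.

(a) We have $N_{\rm RB}(\varepsilon)\ge N+(\gamma(\varepsilon,\Delta)-o(1))L$.

(b) Suppose that
$$
\theta_{\tau_0}\le\theta_\tau\le\theta_{\tau_1}\le\theta_{\tau_0}+\pi/2\quad\text{on }(0,1]\text{ for all }\tau\in R. \tag{4.2}
$$
Then
$$
N_{\rm RB}(\varepsilon)=N+(\gamma(\varepsilon,\Delta)+o(1))L.
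$$
This size is attained by the POD space of the two snapshots $\tau_0,\tau_1$ with eigenvalue threshold $2\varepsilon^2$, enlarged by $o(L)$ vectors.

(c) Without (4.2), we have $N_{\rm RB}(\varepsilon)\le N+(\gamma_*(\varepsilon)+o(1))L$. This bound is attained by the Slepian functions with eigenvalue above $\varepsilon^2$, together with $o(L)$ further vectors.

**Proof.** (a) Put $G=\frac12(P_{\tau_0}+P_{\tau_1})$ and $X=P_{\tau_0}-P_{\tau_1}$. Let $\phi_1,\dots,\phi_N\in[0,\pi/2]$ be the principal angles between the two ranges. Apart from zeros, $G$ has the eigenvalues $\cos^2(\phi_i/2)$ and $\sin^2(\phi_i/2)$, and $X$ has the eigenvalues $\pm\sin\phi_i$; see [6]. With $\sigma=2\varepsilon\sqrt{1-\varepsilon^2}$ it follows that
$$
n(\varepsilon^2,G)=N+\tfrac12n(\sigma,|X|).
$$

By Proposition 3.4, $X\approx\Gamma[a]$ with $a=z_{\tau_0}-z_{\tau_1}$. Both operators are uniformly bounded, so $\|X^n\|_{\rm HS}^2/L$ has the limit (3.2). In that formula $|a|=2|\sin\Delta|$.

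Consider the measures $L^{-1}\sum_is_i^2\delta_{s_i^2}$ on $[0,1]$, formed from the singular values $s_i$ of $X$. All their moments converge, so they converge weakly. By (3.2) the limit has no atom at $\sigma^2$. Consequently,
$$
\frac{n(\sigma,|X|)}L\to\frac{|\partial D|}{\pi(2\pi)^{d-1}}\int_{|\xi'|<1}\big|\{y:\ |\sin\Delta|>\sigma\cosh\pi y\}\big|\,d\xi'=2\gamma(\varepsilon,\Delta).
$$
We have shown that
$$
n(\varepsilon^2,G)=N+(\gamma(\varepsilon,\Delta)+o(1))L, \tag{4.3}
$$
and (a) follows from (2.3).

(b) Keep $G$, and put $a_\tau=z_\tau-\frac12(z_{\tau_0}+z_{\tau_1})$ and $a^\circ=\frac12(z_{\tau_0}-z_{\tau_1})$. Let $|\xi|=1$. By (4.2), $z_\tau(\xi)$ lies on an arc of the unit circle of length at most $\pi$ with endpoints $z_{\tau_0}(\xi)$ and $z_{\tau_1}(\xi)$. Such an arc lies in the disc that has its chord as a diameter. Thus $|a_\tau|\le|a^\circ|$ on the unit sphere.

Proposition 3.4 gives $P_\tau-G\approx\Gamma[a_\tau]$ and $X/2\approx\Gamma[a^\circ]$. Moreover, $G-G^2=X^2/4$. Lemma 3.6 therefore yields (4.1). We apply Lemma 4.1 and (4.3), and let $\varepsilon_1\uparrow\varepsilon$ sufficiently slowly with $N$. The POD operator of the two snapshots is $P_{\tau_0}+P_{\tau_1}=2G$, which gives the statement on the POD space.

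(c) We verify (4.1) for $G=B$. We have $P_\tau-B\approx\Gamma[z_\tau]$, and Lemma 3.6 applies with $a^\circ=\chi$. By (3.1), $\Gamma[\chi]\approx\sum_j1_{E_j}\Gamma_j[\chi]$. For $w\in L^2(D_k)$, Lemma 3.2(b) gives
$$
\Big\|\sum_j1_{E_j}\Gamma_j[\chi]w\Big\|^2=\sum_j\|1_{S_jE_j}\Pi w\|^2\le\|(1-1_{D_k})\Pi w\|^2=\langle w,(B-B^2)w\rangle .
$$
This proves (4.1). We conclude as in (b), using (2.6). $\square$

### 4.2. Matérn-type covariance operators

Consider Example 2.2 with $R=[\nu_0,\nu_1]\times[\kappa_0,\kappa_1]\subset(0,\infty)^2$. Either interval may be a point, in which case we drop that parameter. Let $\underline\gamma(\varepsilon)$ and $\overline\gamma(\varepsilon)$ be the lower and upper limits of $(N_{\rm RB}(\varepsilon)-N)/L$.

**Corollary 4.3.** Let $D$ be a bounded convex polytope and $0<\varepsilon<1/\sqrt2$.

(a) If $R$ is not a point, then both $\underline\gamma(\varepsilon)$ and $\overline\gamma(\varepsilon)$ equal
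$$
\Big(\frac{|\partial D|\,v_{d-1}}{\pi^2(2\pi)^{d-1}}+o(1)\Big)\log\frac1\varepsilon\qquad(\varepsilon\to0).
$$
In particular, $N_{\rm RB}(\varepsilon)-N\asymp N^{1-1/d}\log N$ for every sufficiently small fixed $\varepsilon$.

(b) Theorem 4.2(b) applies with $\tau_0=(\nu_0,\kappa_1)$ and $\tau_1=(\nu_1,\kappa_0)$ in each of the following cases:

1. $\nu_0=\nu_1=\frac12$ and $d=1$;
2. $\nu_0=\nu_1=\frac12$, $d\in\{2,3\}$ and $\kappa_1\le1$;
3. $\kappa_0=\kappa_1$ and $\nu_1-\nu_0\le1$.

(c) If $\nu_1\to\infty$ with $\varepsilon,\nu_0,\kappa_0,\kappa_1$ fixed, then $\underline\gamma(\varepsilon)\to\gamma_*(\varepsilon)$. Hence the constant in Theorem 4.2(c) cannot be lowered.

**Proof.** Put $s=\nu+d/2$ and $m=\mu/\sqrt{1+\kappa^2}\in(0,1)$. Substituting $\zeta=\mu u$ in (2.4) gives $\theta_\tau(\mu)=\vartheta(s,m)$, where
$$
\vartheta(s,m)=\frac1\pi\int_0^\infty\frac{\Lambda_s(m^2(u^2-1))}{u^2-1}\,du,\qquad\Lambda_s(v)=-\log\int_0^1(1+rv)^{-s-1}dr .
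$$
Since $\Lambda_s$ is strictly increasing, $\vartheta$ is strictly increasing in $m$.

We have $\Lambda_1(v)=\log(1+v)$ and $\Lambda_2(v)=2\log(1+v)-\log(1+v/2)$. The integral (A.1) below therefore gives
$$
\vartheta(1,m)=\arcsin m,\qquad\vartheta(2,m)=2\arcsin m-\arcsin(m/\sqrt2).
$$
The derivative $\partial_s\Lambda_s(v)$ is the mean of $\log(1+rv)$ over $r\in[0,1]$ with weight $(1+rv)^{-s-1}$. For $v\ne0$ it lies strictly between $0$ and $\log(1+v)$. Hence
$$
0<\partial_s\vartheta(s,m)\le\arcsin m. \tag{4.4}
$$

(a) Choose two nearby points of $R$ that differ in one coordinate. By strict monotonicity and the smoothness of $\Theta$, we can arrange that $0<\Delta<\pi$ on $(0,1]$. By dominated convergence, $\gamma(\varepsilon,\Delta)/\log(1/\varepsilon)$ tends to the stated constant. So does $\gamma_*(\varepsilon)/\log(1/\varepsilon)$. Now use Theorem 4.2(a) and (c).

(b) Monotonicity gives the first two inequalities in (4.2). In case 1, $\Delta\le\pi/2$ follows from the formula for $\vartheta(1,m)$. In case 3 it follows from (4.4). In case 2 we have $1\le s\le2$ and $\mu/\sqrt2\le m<\mu$, so
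$$
\Delta(\mu)\le2\arcsin\mu-2\arcsin(\mu/\sqrt2)\le\pi/2 .
$$

(c) As $s\to\infty$, the weight concentrates at $r=0$ if $v>0$ and at $r=1$ if $v<0$. By dominated convergence,
$$
\partial_s\vartheta(s,m)\to\frac1\pi\int_0^1\frac{-\log(1-m^2(1-u^2))}{1-u^2}\,du>0 .
$$
The function $e^{-2i\vartheta}\partial_s\vartheta$ has a bounded primitive in $s$. It follows that, for $\kappa=\kappa_0$ and each $\mu\in(0,1]$, the mean of $e^{-2i\vartheta}$ over $\nu\in[\nu_0,\nu_1]$ tends to zero as $\nu_1\to\infty$.

Let $\eta>0$ be small and $\nu_1$ sufficiently large. A Riemann sum then gives a finite average $a$ of the $z_\tau$ with $\int|a(\xi',\sqrt{1-|\xi'|^2})|^2d\xi'\le\eta^3$. Let $G$ be the same average of the $P_\tau$. By Proposition 3.4 and (3.2), $\|G-B\|_{\rm HS}^2\le(C\eta^3+o(1))L$, where $C$ depends only on $D$. Now (2.3) and Weyl's inequality give
$$
N_{\rm RB}(\varepsilon)\ge n(\varepsilon^2+\eta,B)-\eta^{-2}\|G-B\|_{\rm HS}^2 .
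$$
Thus $\underline\gamma(\varepsilon)\ge\gamma_*(\sqrt{\varepsilon^2+\eta})-C\eta$. Since $\eta$ was arbitrary and $\underline\gamma\le\gamma_*$, the claim follows. $\square$

**Remark 4.4.** By Szegő's first limit theorem, the retained fraction of the variance tends to $\int_{|\xi|<1}f_\tau(|\xi|^2)\,d\xi\big/\int f_\tau(|\xi|^2)\,d\xi$. For the exponential covariance this decreases in $\kappa$. At $\kappa=1$ it equals $1-1/\sqrt2$ for $d=2$ and $1/2-1/\pi$ for $d=3$. So case 2 applies whenever at least 30% is retained for all parameters. The 90% rule of [12] corresponds to $\kappa_1=1/\sqrt{99}$ in two dimensions.

**Example 4.5.** On the unit square, $k=2\sqrt{\pi N}$. Let first $N\to\infty$ and then $\varepsilon\to0$. For every nontrivial Matérn box, Corollary 4.3(a) gives
$$
N_{\rm RB}(\varepsilon)-N\sim\frac4{\pi^{5/2}}\sqrt N\,\log N\,\log\frac1\varepsilon .
$$
To this order, an unknown smoothness costs the same as an unknown correlation length, and both together cost no more. In [12] reduced bases were expected to be inefficient for an unknown smoothness. Our result shows otherwise for $L^2$ approximation in this scaling. It does not address the concern raised there about the regularity of samples.

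## 5. Conclusions

We bounded the minimal size of a reduced basis for parameterised KL eigenspaces on convex polytopes, at fixed accuracy and with correlation lengths proportional to $N^{-1/d}$. For nontrivial Matérn boxes and small tolerances, the unavoidable overhead has order $N^{1-1/d}\log N$. Under (4.2) we found its constant. In that case no construction improves on an enlarged two-snapshot POD at this order.

Some questions remain. For a fixed family that violates (4.2), our two constants need not agree. In [12] the correlation length ranges up to $\operatorname{diam}D$. Our lower bounds apply to such a range by restriction, but the upper bounds require $\kappa$ to stay away from zero. Finally, we have treated best approximation from the reduced space. We have not estimated the additional Galerkin error of the reduced eigenproblem.

## Appendix A. Proofs of auxiliary results

### A.1. Proof of Lemma 3.2

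(a) Let $\varrho(x)$ be the second smallest of the numbers $t_j(x)$. For the nearest facet we have $b_j\ge\varrho$. Hence $\sum_j\beta_j^2=1$ where $\varrho\ge\sqrt k$, and $|\nabla\beta_j|\lesssim1/\max(\sqrt k,\varrho)$ in $D_k$.

The set $\{x\in D_k:\varrho\le r\}$ has measure $O(k^{d-2}r^2)$. For two nonparallel facets this is the volume of an intersection of two slabs. Two parallel facets contribute only if $r\gtrsim k$.

Since $\beta_j$ tends to zero at all other facets, $\bar\beta_j\in H^1(\mathbb R^d)$. Summing over dyadic $r$ between $\sqrt k$ and $Ck$ gives the gradient bound.

(b) On $E_j$ we have $b_j\ge\sqrt k$. For $i\ne j$ we have $\hat t_i\le t_j\le t_i/2$, so $b_i=0$. Thus $\beta_i=\delta_{ij}$ on $E_j$.

The orthogonal projection of $x\in E_j$ onto $\{t_j=0\}$ has $t_i>0$ for $i\ne j$, so it lies in the relative interior of the $j$-th facet. It is also the unique point of $\overline{D_k}$ nearest to $S_jx$. This proves the claims on $S_jE_j$.

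The slice of $D_k\setminus E_j$ at $t_j=t$ has measure $O(k^{d-2}(t+\sqrt k))$, which gives the first integral bound. The measure of the slice of $D$ at height $h$ tends to the measure of the facet as $h\downarrow0$. Together with the first bound, this gives the second formula.

(c) The symbol $g=a1_{|\xi|<1}$ satisfies $\|g(\cdot+\omega)-g\|^2\lesssim|\omega|$. Writing the commutator in Fourier variables, we obtain
$$
\|[\bar\beta_j,\operatorname{Op}(g)]\|_{\rm HS}^2\lesssim\int|\omega|\,|\widehat{\bar\beta_j}(\omega)|^2d\omega\lesssim\|\bar\beta_j\|\,\|\nabla\bar\beta_j\|\lesssim L_0 .
$$
The kernel of $\operatorname{Op}(\partial_\tau^\alpha a_\tau)$ decays rapidly, and the slices of $D_k$ have measure $O(k^{d-1})$. The remaining bounds follow from Lemma 3.1(c). $\square$

### A.2. Proof of Lemma 3.3

We use the convention $\hat h(\zeta)=\int e^{-i\zeta t}h(t)\,dt$, and denote the inverse transform by a check. Put $g(\zeta)=f_\tau(|\xi'|^2+\zeta^2)$ and
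$$
q(\zeta)=\log\frac{(1+\zeta^2)(g(\zeta)-g(\mu))}{g(\mu)(\mu^2-\zeta^2)} .
$$
Since $f_\tau'<0$, the function $q$ is real and smooth in $(\tau,\xi,\zeta)$. It is even in $\zeta$ and in $\mu$. All its derivatives, and $q$ itself, are $O(|\zeta|^{-1})$ at infinity, because $2s_0>1$.

Hence $q$ depends smoothly on $(\tau,\xi)$ in every space $H^n(\mathbb R)$. It follows that $\check q$ depends smoothly on $(\tau,\xi)$ in every polynomially weighted $L^1$ space. We work in the convolution algebra $\mathbb C\delta_0\oplus L^1(\mathbb R,(1+|t|)dt)$.

Let $\check q_\pm=1_{\pm t>0}\,\check q$ and $e_\mu=\frac12(1+\mu^2)e^{-|t|}-\delta_0$. Then $\hat e_\mu=(\mu^2-\zeta^2)/(1+\zeta^2)$, and so
$$
\check g-g(\mu)\delta_0=g(\mu)\exp(\check q_-)*\exp(\check q_+)*e_\mu .
$$

Let $u(t)=1_{t>0}\sin(\mu t+\arctan\mu)$. Since $u'(0+)=u(0+)$, continuing $u$ by $u(0+)e^t$ for $t<0$ gives the bounded $C^1$ solution of $v-v''=(1+\mu^2)u$. This solution is $\frac12(1+\mu^2)e^{-|\cdot|}*u$. Therefore $e_\mu*u$ vanishes for $t>0$.

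Write $\exp(-\check q_+)=\delta_0+h$, where $h$ is real and supported in $t\ge0$. Put $\psi=u+h*u$. Then $\psi$ vanishes for $t<0$. The function
$$
\check g*\psi-g(\mu)\psi=g(\mu)\exp(\check q_-)*(e_\mu*u)
$$
vanishes for $t>0$. This is the eigenvalue equation for $e^{i\xi'\cdot x'}\psi(t)$.

We have $1+\hat h(\mu)=\exp\big(-q(\mu)/2+i\int_0^\infty\check q(t)\sin\mu t\,dt\big)$. Hence, for $t>0$,
$$
\psi(t)=e^{-q(\mu)/2}\sin(\mu t+\Theta)-\int_t^\infty h(r)\sin(\mu(t-r)+\arctan\mu)\,dr,
$$
where
$$
\Theta=\arctan\mu+\int_0^\infty\check q(t)\sin\mu t\,dt .
$$
The remainder and its $\tau$-derivatives are $O(1/(1+t))$. Multiplying by $e^{q(\mu)/2}$ gives $\Psi$, and $\Theta$ has the stated smoothness and symmetries.

For $\mu>0$, the Hilbert transform formula gives
$$
\int_0^\infty\check q(t)\sin\mu t\,dt=\frac\mu\pi\int_0^\infty\frac{q(\mu)-q(\zeta)}{\zeta^2-\mu^2}\,d\zeta .
$$
For $a>0$ we also have
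$$
\frac\mu\pi\int_0^\infty\log\frac{a^2+\zeta^2}{a^2+\mu^2}\,\frac{d\zeta}{\zeta^2-\mu^2}=\arctan\frac\mu a, \tag{A.1}
$$
since both sides have $a$-derivative $-\mu/(a^2+\mu^2)$ and vanish as $a\to\infty$. By (A.1) with $a=1$, the factor $1+\zeta^2$ in $q$ cancels the term $\arctan\mu$. For $|\xi|=1$, what remains is (2.4). $\square$

### A.3. Proof of Proposition 3.4

In Steps 1 and 2, $k$ is a large real number and $N$ is defined by (2.1). We fix a facet and drop the index $j$. Put
$$
U=1+S\operatorname{Op}(z_\tau),\qquad\Pi^\perp=1-\Pi,\qquad\Pi_\infty=\operatorname{Op}(1_{|\xi|>2}).
$$
The operator $U$ is self-adjoint and commutes with radial multipliers. It satisfies $U^2=2U-\operatorname{Op}(1-\chi^2)$. For $|\xi|\le2$,
$$
Ue^{i\xi\cdot x}=2ie^{-i\Theta}e^{i\xi'\cdot x'}\sin(\mu t+\Theta). \tag{A.2}
$$

For a set $\Sigma$ of frequencies, let $H_\Sigma$ be the space of $L^2$ functions with Fourier transform supported in $\Sigma$. An operator $w\mapsto(2\pi)^{-d}\int_\Sigma\hat w(\xi)y_\xi\,d\xi$ on $H_\Sigma$ is said to have the *columns* $y_\xi$. Its squared Hilbert–Schmidt norm is $(2\pi)^{-d}\int_\Sigma\|y_\xi\|^2d\xi$.

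**Step 1: leakage across the cut-off.** Let $\delta=A_0\sqrt{\log k}/k$ with a fixed $A_0\ge1$. For each $\tau$, let $P$ be an orthogonal projection on $L^2(D_k)$ that commutes with $\mathcal C_\tau$, and put $P^\perp=1_{D_k}-P$. Assume that
$$
\mathcal C_\tau\ge f_\tau(1+\delta)\ \text{ on }\operatorname{ran}P,\qquad\mathcal C_\tau\le f_\tau(1-\delta)\ \text{ on }\operatorname{ran}P^\perp. \tag{A.3}
$$
No regularity of $P$ in $\tau$ is needed. We claim that
$$
\|P\beta U\Pi^\perp\|_R^2+\|P^\perp\beta U\Pi\|_R^2+\|P\beta\Pi_\infty\|_R^2\lesssim L_0. \tag{A.4}
$$

Let $2\delta\le r\le3$ and $\Sigma\subset\{|\xi|^2\ge1+r\}$. Let $Y_\tau:H_\Sigma\to L^2(D_k)$ be a smooth family of bounded operators. Define its residual $Z=\mathcal C_\tau Y-YK_\tau$, and put $\lambda=f_\tau(1+\delta)$. The integral solution of the Sylvester equation [1] is
$$
PY=\int_0^\infty e^{-u(\mathcal C_\tau-\lambda)}PZ\,e^{-u(\lambda-K_\tau)}\,du .
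$$
Indeed, the integrand is minus the $u$-derivative of $e^{-u(\mathcal C_\tau-\lambda)}PYe^{-u(\lambda-K_\tau)}$.

By (A.3), the factor to the left of $Z$ is a contraction. On $\Sigma$, the function $g=\lambda-f_\tau(|\xi|^2)$ is comparable to $\min(1,|\xi|^2-1-\delta)\gtrsim r$, and $|\partial_\tau^\alpha g|\lesssim g$. Thus $|\partial_\tau^\alpha e^{-ug}|\lesssim e^{-cur}$. Lemma 3.1 now gives
$$
\|PY\|_R\lesssim r^{-1}\max_{|\alpha|\le p}\sup_\tau\|\partial_\tau^\alpha Z\|_{\rm HS}. \tag{A.5}
$$
The same bound holds for $P^\perp Y$ if $\Sigma\subset\{|\xi|^2\le1-r\}$. To see this, take $\lambda=f_\tau(1-\delta)$ and reverse the signs. We now treat three frequency ranges.

*The shell $\big||\xi|^2-1\big|\le2\delta$.* The columns of $\beta U$ and their $\tau$-derivatives have squared norm $O(k^d)$. By Lemma 3.1, this shell contributes $O(k^d\delta)=O(L_0)$ to (A.4).

*The range $|\xi|>2$.* Take $Y=\beta U$ or $Y=\beta$. The residual is $1_{D_k}[K_\tau,\beta]U$ or $1_{D_k}[K_\tau,\beta]$, respectively. Since $\beta=\bar\beta Q$, Lemma 3.2(a) gives
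$$
\|\beta-\beta(\cdot-y)\|^2\lesssim|y|^2k^{d-2}\log k+|y|k^{d-1}.
$$
Therefore
$$
\|\partial_\tau^\alpha[K_\tau,\beta]\|_{\rm HS}^2=\int|\partial_\tau^\alpha c_\tau(y)|^2\,\|\beta-\beta(\cdot-y)\|^2dy\lesssim k^{d-1},
$$
and (A.5) applies with $r=3$.

*The remaining frequencies.* By (A.2), the columns of $\beta U$ are
$$
2ie^{-i\Theta}\beta\Psi_{\tau,\xi}-2ie^{-i\Theta}\beta e^{i\xi'\cdot x'}\rho_{\tau,\xi}.
$$
The second term and its $\tau$-derivatives have squared norm $O(k^{d-1})$. So it contributes $O(k^{d-1})$ over the whole range.

By Lemma 3.3, the residual of the first term has the columns $2ie^{-i\Theta}1_{D_k}[K_\tau,\bar\beta]\Psi_{\tau,\xi}$. Minkowski's inequality gives
$$
\|[K_\tau,\bar\beta]\Psi\|\le\|\Psi\|_\infty\|\nabla\bar\beta\|\int|y|\,|c_\tau(y)|\,dy\lesssim(k^{d-2}\log k)^{1/2},
$$
and likewise for the $\tau$-derivatives. Split the range into inner and outer dyadic shells $r\le\big||\xi|^2-1\big|<2r$, each of measure $O(r)$. By (A.5), each shell contributes $O((k^{d-2}\log k/r)^{1/2})$ to the norm. The sum over dyadic $r\ge2\delta$ is $O(L_0^{1/2})$. This proves (A.4).

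**Step 2: location of the $N$-th eigenvalue.** Let $P$ be the spectral projection of $\mathcal C_\tau$ for $(f_\tau(1),\infty)$. It satisfies (A.3) with $A_0=1$. By Mercer's theorem, its kernel is bounded by $c_\tau(0)/f_\tau(1)$. From
$$
1=\tfrac12U^2+\tfrac12\operatorname{Op}(1-\chi^2)-S\operatorname{Op}(z_\tau)
$$
we obtain
$$
\operatorname{tr}\beta P\beta=\tfrac12\|P\beta U\|_{\rm HS}^2+\tfrac12\big\|P\beta\operatorname{Op}\big(\sqrt{1-\chi^2}\big)\big\|_{\rm HS}^2-\operatorname{tr}\big(\beta P\beta S\operatorname{Op}(z_\tau)\big).
$$
On the half-space, the kernel of $S\operatorname{Op}(z_\tau)$ decays rapidly in $|x'-y'|+t(x)+t(y)$. So the last term is $O(k^{d-1})$. Moreover,
$$
\|P\beta U\|_{\rm HS}^2=\|\beta U\Pi\|_{\rm HS}^2-\|P^\perp\beta U\Pi\|_{\rm HS}^2+\|P\beta U\Pi^\perp\|_{\rm HS}^2 .
$$
Using (A.4) and (A.2), we arrive at
$$
\operatorname{tr}\beta P\beta=(2\pi)^{-d}\int\beta^2\int_{|\xi|<1}\big(1-\cos(2\mu t+2\Theta)\big)\,d\xi\,dx+O(L_0).
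$$

The cosine integral has the $t$-primitive $\int_{|\xi|<1}\sin(2\mu t+2\Theta)/(2\mu)\,d\xi$. This primitive is bounded, because $|\Theta|\lesssim|\mu|$ and the sine integral is bounded. Integration by parts in $t$ bounds the cosine contribution by $C(k^{d-1}+\|\beta\|\,\|\nabla\bar\beta\|)\lesssim L_0$.

Summing over the facets and using Lemma 3.2(a), we find $n(f_\tau(1),\mathcal C_\tau)=N+O(L_0)$. Now apply this to the family $f_\tau(x\,\cdot)$, with the additional parameter $x\in[\frac12,2]$, on the domain $D_{\sqrt xk}$. After a dilation this reads
$$
n(f_\tau(x),\mathcal C_\tau)=x^{d/2}N+O(L_0),
$$
uniformly in $x$ and $\tau$. Since $N\delta\asymp A_0L_0$, a sufficiently large $A_0$ ensures that
$$
n(f_\tau(1-\delta),\mathcal C_\tau)\le N\le n(f_\tau(1+\delta),\mathcal C_\tau).
$$
Hence the projections $P_\tau$ satisfy (A.3).

**Step 3: assembly.** For each facet,
$$
P_\tau\beta-\beta U\Pi Q=\big(P_\tau\beta U\Pi^\perp-P_\tau^\perp\beta U\Pi-P_\tau\beta S\operatorname{Op}(z_\tau)\big)Q .
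$$
The first two terms are negligible by (A.4). The third is negligible by Lemma 3.2(c), since $S\operatorname{Op}(z_\tau)Q=\operatorname{Op}(\overline{z_\tau})(1-Q)S$. Multiplying by $\beta_j$ on the right and summing gives
$$
P_\tau\sum_j\beta_j^2\approx\sum_j\beta_j\Pi\beta_j+\Gamma[z_\tau].
$$

Put $\varphi=1_{D_k}-\sum_j\beta_j^2$. By (A.3) and Assumption 2.1,
$$
\varphi P_\tau\varphi\le C\varphi\operatorname{Op}\big((1+|\xi|^2)^{-s_0}\big)\varphi .
$$
The right-hand side has trace $O(k^{d-1})$, so $P_\tau\varphi\approx0$. Finally, Lemma 3.2(c) and $\|\varphi\Pi\|_{\rm HS}^2\lesssim k^{d-1}$ give
$$
\sum_j\beta_j\Pi\beta_j\approx\sum_j\beta_j^2\,\Pi1_{D_k}\approx B.\qquad\square
$$

### A.4. Proof of Lemma 3.5

Write $\Gamma_j=\Gamma_j[a]$ and take the Fourier transform in $x'$. For $|\xi'|\ge1$ the operator vanishes. For $|\xi'|<1$ it acts on $L^2(0,\infty)$ as the operator $H$ with kernel $h(t+u)$, where
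$$
h(t)=\frac1{2\pi}\int_{-\mu_0}^{\mu_0}a(\xi',\mu)e^{-i\mu t}d\mu=\frac{i\,(a_0e^{-i\mu_0t}-\overline{a_0}e^{i\mu_0t})}{2\pi t}+O(t^{-2}). \tag{A.6}
$$
Here $\mu_0=\sqrt{1-|\xi'|^2}$ and $a_0=a(\xi',\mu_0)$. Uniformly in $\xi'$, we have $|h(t)|\lesssim1/(1+t)$ and $\|H\|\le\|a\|_\infty$. For a function $\varphi$ supported in $D_k$, Plancherel's theorem gives
$$
\|\varphi\Gamma_j^n\|_{\rm HS}^2=\int|\varphi|^2\omega_n(t_j)\,dx, \tag{A.7}
$$
where
$$
\omega_n(t)=(2\pi)^{1-d}\int_{|\xi'|<1}\|H^{n-1}h(t+\cdot)\|^2d\xi'\lesssim\frac1{1+t}.
$$

By (A.7) and Lemma 3.2(b), $\beta_j\Gamma_j\approx1_{E_j}\Gamma_j$. Since $\bar\beta_j$ commutes with $S_j$, Lemma 3.2(c) gives $\beta_j\Gamma_j\approx\Gamma_j\beta_j$. These relations prove (3.1).

Taking adjoints, we also get $\Gamma_j1_{E_j}\approx1_{E_j}\Gamma_j$. The sets $E_j$ are disjoint, so $\Gamma[a]^n\approx\sum_j1_{E_j}\Gamma_j^n$. By (A.7) and Lemma 3.2(b), the limit in (3.2) is therefore $|\partial D|\lim_{t\to\infty}t\,\omega_n(t)$, provided the latter exists.

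To compute it, fix $\xi'$ and define isometries of $L^2(0,\infty)$ by
$$
J_t^\pm\phi(u)=t^{-1/2}e^{\pm i\mu_0u}\phi(u/t).
$$
Let $\mathcal K$ be the operator with kernel $1/(2\pi(u+v))$. In the variable $t(\mu-\mu_0)$, the symbol $a1_{|\mu|<\mu_0}$ converges pointwise to $a_01_{(-\infty,0)}$. The analogous statement holds at $-\mu_0$. Dominated convergence therefore gives, in norm and for each $\phi$,
$$
HJ_t^+\phi-ia_0J_t^-\mathcal K\phi\to0,\qquad HJ_t^-\phi+i\overline{a_0}J_t^+\mathcal K\phi\to0 .
$$
Let $\phi_0(u)=1/(2\pi(1+u))$. By (A.6),
$$
t^{1/2}h(t+\cdot)=ia_0e^{-i\mu_0t}J_t^-\phi_0-i\overline{a_0}e^{i\mu_0t}J_t^+\phi_0+o(1)
$$
in $L^2$. By the Riemann–Lebesgue lemma, $\langle J_t^+\phi,J_t^-\phi\rangle\to0$. Hence
$$
t\,\|H^{n-1}h(t+\cdot)\|^2\to2|a_0|^{2n}\|\mathcal K^{n-1}\phi_0\|^2 .
$$

Recall that $\int_0^\infty u^{-1/2-iy}(1+u)^{-1}du=\pi/\cosh\pi y$. The unitary Mellin transform thus turns $\mathcal K$ into multiplication by $1/(2\cosh\pi y)$, and $\phi_0$ into $(2\pi)^{-1/2}/(2\cosh\pi y)$. The last limit equals
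$$
\frac1\pi\int_{\mathbb R}\Big(\frac{|a_0|}{2\cosh\pi y}\Big)^{2n}dy .
$$
Dominated convergence in $\xi'$ completes the proof. $\square$

### A.5. Proof of Lemma 3.6

Choose a radial $\varphi\in C_c^\infty(\mathbb R^d)$ with $0\le\varphi\le1$ that equals $1$ near the unit sphere. By compactness of $R$, we can arrange that $|a_\tau|^2\le|a^\circ|^2+\eta^2$ on its support for all $\tau$. Put
$$
g_\tau=\frac{\varphi\,a_\tau\overline{a^\circ}}{|a^\circ|^2+\eta^2},\qquad r_\tau=(1-\varphi)a_\tau1_{|\xi|<1}.
$$
These are smooth families with a fixed compact support. We have $|g_\tau|\le1$ and $|\varphi a_\tau-g_\tau a^\circ|\le\eta$.

Fix a facet, and note that $\|\Gamma_j[a]\beta_jw\|=\|(1-Q_j)\operatorname{Op}(a)\Pi\beta_jw\|$. We decompose
$$
\operatorname{Op}(a_\tau)\Pi=\operatorname{Op}(g_\tau)\big((1-Q_j)+Q_j\big)\operatorname{Op}(a^\circ)\Pi+\operatorname{Op}(\varphi a_\tau-g_\tau a^\circ)\Pi+\operatorname{Op}(r_\tau).
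$$
This gives
$$
\|\Gamma_j[a_\tau]\beta_jw\|\le\|\Gamma_j[a^\circ]\beta_jw\|+\eta\|\beta_jw\|+\|X_{j,\tau}w\|, \tag{A.8}
$$
where
$$
X_{j,\tau}=(1-Q_j)\operatorname{Op}(g_\tau)Q_j\operatorname{Op}(a^\circ)\Pi\beta_j+(1-Q_j)\operatorname{Op}(r_\tau)\beta_j .
$$
In the first term we substitute
$$
Q_j\operatorname{Op}(a^\circ)\Pi\beta_j=\beta_j\operatorname{Op}(a^\circ)\Pi Q_j+Q_j[\operatorname{Op}(a^\circ)\Pi,\bar\beta_j]Q_j .
$$
Lemmas 3.1(a) and 3.2(c) then show that $X_j$ is negligible.

Since $\sum_j\beta_j^2\le1$, we have
$$
\|\Gamma[a_\tau]w\|^2\le\sum_j\|\Gamma_j[a_\tau]\beta_jw\|^2,\qquad\sum_j\|\beta_jw\|^2\le\|w\|^2 .
$$
By (3.1) and the disjointness of the $E_j$, there is $T_0\ge0$ with $\operatorname{tr}T_0=o(L)$ such that
$$
\Big(\sum_j\|\Gamma_j[a^\circ]\beta_jw\|^2\Big)^{1/2}\le\|\Gamma[a^\circ]w\|+\|T_0^{1/2}w\| .
$$
Take the Euclidean norm of (A.8) over $j$. The finitely many error terms are together bounded by $\|T^{1/2}w\|$, where $T$ is independent of $\tau$ and has trace $o(L)$. $\square$

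## References

[1] R. Bhatia and P. Rosenthal. How and why to solve the operator equation $AX-XB=Y$. *Bull. London Math. Soc.* 29, 1997.

[2] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. *IMA J. Numer. Anal.* 36, 2016.

[3] E. Fedele. The spectral density of Hankel operators with piecewise continuous symbols. arXiv:1903.11572, 2019.

[4] R. L. Frank and A. Pushnitski. The spectral density of a difference of spectral projections. *Comm. Math. Phys.* 338, 2015.

[5] M. Gebert, H. Küttler, P. Müller and P. Otte. The exponent in the orthogonality catastrophe for Fermi gases. *J. Spectr. Theory* 6, 2016.

[6] P. R. Halmos. Two subspaces. *Trans. Amer. Math. Soc.* 144, 1969.

[7] T. Horger, B. Wohlmuth and T. Dickopf. Simultaneous reduced basis approximation of parameterized elliptic eigenvalue problems. *ESAIM: M2AN* 51, 2017.

[8] M. G. Krein. Integral equations on a half-line with kernel depending upon the difference of the arguments. *Amer. Math. Soc. Transl. (2)* 22, 1962.

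[9] D. Kressner, J. Latz, S. Massei and E. Ullmann. Certified and fast computations with shallow covariance kernels. *Found. Data Sci.* 2, 2020.

[10] M. Kwaśnicki. Spectral analysis of subordinate Brownian motions on the half-line. *Studia Math.* 206, 2011.

[11] H. J. Landau and H. Widom. Eigenvalue distribution of time and frequency limiting. *J. Math. Anal. Appl.* 77, 1980.

[12] J. Latz, M. Eisenberger and E. Ullmann. Fast sampling of parameterised Gaussian random fields. *Comput. Methods Appl. Mech. Engrg.* 348, 2019. arXiv:1804.11157.

[13] B. Pfirsch. A Szegő limit theorem for translation-invariant operators on polygons. arXiv:1807.04714, 2018.

[14] A. V. Sobolev. Wiener–Hopf operators in higher dimensions: the Widom conjecture for piece-wise smooth domains. *Integral Equations Operator Theory* 81, 2015. arXiv:1312.1835.

[15] I. Sraj, O. P. Le Maître, O. M. Knio and I. Hoteit. Coordinate transformation and polynomial chaos for the Bayesian inference of a Gaussian process with parametrized prior covariance function. *Comput. Methods Appl. Mech. Engrg.* 298, 2016.

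[16] A. Srivastava. On the optimality of reduced-order models for band structure computations: a Kolmogorov $n$-width perspective. arXiv:2604.04338, 2026.

[17] H. Widom. Hankel matrices. *Trans. Amer. Math. Soc.* 121, 1966.
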